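\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Hl}{\mathbb{H}_{\rm loc}}
\newcommand{\Hb}{\mathbb{H}_{\rm bmo}}
\newcommand{\Nb}{\mathcal{N}_{\rm bmo}}
\newcommand{\ee}{\mathbf{e}}
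\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Optimal contracts under exponential utility\\ in the face of a general shutdown time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When should a project that may be shut down be delegated through a wage that is linear in its output and in its lifetime? In the Holmström--Milgrom model with exponential utilities, Martin and Villeneuve found such a wage for an independent shutdown with a known deterministic intensity. We let the shutdown be any stopping time of any filtration in which the noise is a Brownian motion. For BMO efforts acting on the drift, and lower semicontinuous costs of at least quadratic growth, we describe all optimal contracts through one backward equation. For smooth convex costs, the linear contract is optimal if and only if one explicit exponential moment of the lifetime does not depend on effort. We then let the agent privately know the law of an independent shutdown, among finitely many linearly independent laws with bounded likelihood ratios. With a quadratic cost, if the same moment depends on the type, menus that separate incentives from shutdown insurance stay strictly below the principal's value.
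\end{abstract}

\section{Introduction}

A factory may close because of an epidemic, but also because its losses breach a covenant, or because it fails an inspection on a date fixed in advance. Such closures are seldom complete surprises. They are preceded by news, they become more likely when results are poor, and the manager may know more about their likelihood than the owner. A wage that shares the risk of closure then also changes the manager's incentives. Which wage should the owner offer, and when can she still treat incentives and insurance as two separate matters?

Holmström and Milgrom \cite{HM} showed that with exponential utilities and a fixed horizon the optimal wage is linear in output. Martin and Villeneuve \cite[Theorem 4.1]{MV} added a shutdown time $\tau$ and obtained a wage that is linear in output and in the lifetime $S=T\wedge\tau$. They assume that $\tau$ is independent of the noise, that it has a known deterministic intensity, that no other news arrives, and that the cost is quadratic. They leave hidden information about the shutdown risk as an open problem \cite[Remark 2.1]{MV}. The published version \cite{MV23} adds two variants: the agent controls the intensity, or the shutdown occurs when the state process hits zero.

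The method of Sannikov \cite{San} and of Cvitanić, Possamaï and Touzi \cite{CPT} reduces contracting to stochastic control. It was extended to random horizons by Lin, Ren, Touzi and Yang \cite{LRTY}, and applied to a default time with a conditional density by Gennaro and Mastrolia \cite{GM}. Ekren and Nadtochiy \cite{EN} obtain a reduction without martingale representation in discrete time. The work closest to our method is that of Huang and Touzi \cite{HT}. In a Brownian filtration and with compact action sets, they express the value and an optimal contract under exponential utilities through a single quadratic backward equation. Our equation is a counterpart of theirs in a general filtration. Under adverse selection, linear menus are optimal in the models of Sung \cite{Sung} and Packham \cite{Pack}, which have no shutdown. Control formulations of dynamic screening are given in \cite{CWY,AEH}.

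We keep exponential utilities and control of the drift, and prove three results.

First, we remove the assumptions on $\tau$. It may be any stopping time of any filtration in which the noise is a Brownian motion. It may depend on the output, have atoms, or have no intensity. For lower semicontinuous costs of at least quadratic growth and BMO efforts, Theorem \ref{th:main} gives the value, shows that an optimal contract exists, and lists all optimal contracts. Wages need no integrability. For an unconstrained scalar quadratic cost, the second-best value equals the first-best value for an explicit larger cost, whatever the shutdown time.

Second, we find the exact range of validity of the linear contract. Let $1/\gamma$ be the sum of the two risk tolerances, and let $m$ be the certainty-equivalent surplus per unit of time without shutdown. For convex costs that are $C^2$ near the Holmström--Milgrom effort, Theorem \ref{th:lin} shows that the linear contract is optimal if and only if the number
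\[
\E\big[e^{-\gamma mS}\big]
\]
does not depend on the agent's effort. Independence of $\tau$ and the noise is neither necessary nor sufficient for this. The main theorem of \cite{MV} follows as a special case, together with uniqueness.

Third, the same number governs hidden information. Suppose that the cost is quadratic and that the agent privately knows the law of an independent shutdown, among finitely many linearly independent laws with bounded likelihood ratios. Theorem \ref{th:AS} shows that menus of wages $\int_0^Sz(t)\,dX_t+f(S)$ approach the principal's value if and only if this number does not depend on the type. For distinct constant intensities this happens only when $m=0$. In the other cases we prove a strict gap, but we do not compute an optimal menu. We also do not treat direct control of the intensity.

Section \ref{sec:mod} sets up the model. Section \ref{sec:FB} introduces the backward equation and solves the first-best problem. Section \ref{sec:SB} contains the results on moral hazard, and Section \ref{sec:AS} those on hidden information. The Appendix proves that the backward equation has a solution.

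\section{The Model}\label{sec:mod}

\subsection{Probability setup}

Fix $T>0$ and a probability space $(\Omega,\Gc,\P^0)$ with a complete right-continuous filtration $\G=(\Gc_t)_{t\le T}$, with $\Gc_0$ trivial. Let $B$ be a $d$-dimensional $\G$-Brownian motion. The shutdown time $\tau$ is any $\G$-stopping time, and $S:=T\wedge\tau$. The output is
\[
X_t=x_0+\ee\cdot B_{t\wedge S},\qquad \ee:=(1,0,\dots,0).
\]
The other coordinates of $B$, if any, are public signals such as a safety index.

All integrands vanish after $S$, and the processes that we construct are stopped at $S$. A constant integrand $b$ stands for $b\ind_{[0,S]}$. For processes, ``a.e.'' means $dt\otimes d\P^0$-almost everywhere on $\{t\le S\}$. The letter $K$ denotes a constant that may change from line to line.

Let $\Hl$ be the set of predictable $\R^d$-valued processes $b$ with $\int_0^S|b|^2dt<\infty$ a.s. Let $\Hb$ be the subset for which $\E^0[\int_\sigma^S|b|^2dt\,|\,\Gc_\sigma]$ is bounded uniformly over stopping times $\sigma\le S$. We write
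\[
\Ec(b)_t:=\exp\Big(\int_0^tb\cdot dB-\frac12\int_0^t|b|^2ds\Big),
\qquad\text{so that}\qquad
\Ec(b)\Ec(b')=\Ec(b+b')\,e^{\int b\cdot b'ds}.
\]

Let $\Nc$ be the set of strictly positive local martingales $N$ with $N_0=1$ and $[N,B]=0$. Let $\Nb$ be the subset for which $L=\int dN/N_-$ satisfies two conditions. Its jumps are bounded and bounded away from $-1$, and $\E^0[[L]_S-[L]_\sigma|\Gc_\sigma]$ is bounded uniformly in $\sigma\le S$. We use two facts.
\begin{itemize}
\item[(F1)] If $b\in\Hl$ and $N\in\Nc$, then $\Ec(b)N$ is a positive local martingale, hence a supermartingale.
\item[(F2)] If $b\in\Hb$ and $N\in\Nb$, then $\Ec(b)N$ is a martingale.
\end{itemize}
The first follows from integration by parts. The second is Kazamaki's theorem \cite{Kaz}: the stochastic exponential of a BMO martingale whose jumps exceed a constant greater than $-1$ is a uniformly integrable martingale.

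For $b\in\Hb$, let $\P^b:=\Ec(b)_S\,\P^0$. Under $\P^b$, the process $B^b:=B-\int b\,dt$ is a Brownian motion. By Girsanov's theorem, the class $\Nc$ is the same under $\P^b$ as under $\P^0$.

\subsection{Principal-Agent Problem}

The cost of effort is a lower semicontinuous function $c:\R^d\to[0,\infty]$ such that
\[
c(0)=0,\qquad c(a)\ge\delta|a|^2-1/\delta\quad\text{for some }\delta>0 .
\]
The value $+\infty$ encodes constraints on effort. The supremum $c^*(z):=\sup_a\{z\cdot a-c(a)\}$ is attained. The function $c^*$ is continuous, and $0\le c^*(z)\le K(1+|z|^2)$. The set of efforts is
\[
\Bc:=\{a\in\Hb:\ C^a_S<\infty\text{ a.s.}\},\qquad C_t^a:=\int_0^tc(a_s)\,ds .
\]

A wage $W$ is any real $\Gc_S$-measurable random variable. The principal receives $\xi:=X_S+F$, where the salvage value $F$ is bounded and $\Gc_S$-measurable. The utilities are $U_P(x)=-e^{-\gamma_Px}$ and $U_A(x)=-e^{-\gamma_Ax}$, with $\gamma_P,\gamma_A>0$. Expected utilities are therefore well defined in $[-\infty,0)$.

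A contract is a pair $(W,a)$, with $a\in\Bc$, that satisfies the participation constraint
\begin{equation}\label{PC}
\E^a[U_A(W-C_S^a)]\ge U_A(y_{PC}),
\end{equation}
where $y_{PC}\in\R$ is given. It is incentive compatible if $a$ maximises the left side of \eqref{PC} over $\Bc$. The first-best value $V_P^{FB}$ is the supremum of $\E^a[U_P(\xi-W)]$ over all contracts. The second-best value $V_P$ is the supremum over incentive compatible contracts. Throughout,
\[
\Gamma:=\gamma_A+\gamma_P,\qquad\beta:=\frac{\gamma_P}{\Gamma},\qquad
\gamma:=\frac{\gamma_A\gamma_P}{\Gamma}=\beta\gamma_A=(1-\beta)\gamma_P .
\]

\begin{Remark}\label{rem:MV}
In \cite{MV}, $d=1$, $F=0$, and $c(a)=\kappa a^2/2$ on $[-A,A]$, with $c=+\infty$ elsewhere. The time $\tau$ is independent of $B$ and has a deterministic intensity. The filtration is generated by $B$ and $\ind_{\tau\le t}$, and wages have all exponential moments. Bounded efforts always belong to $\Hb$.
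\end{Remark}

\section{Optimal First-best contracting}\label{sec:FB}

The first-best and second-best problems differ only by a pointwise constraint on the effort and the sensitivity of the wage. We treat both constraints together in this section.

\subsection{Representing the Participation Constraint}

For $y\in\R$, $a\in\Bc$, $Z\in\Hl$ and $N\in\Nc$, set
\begin{equation}\label{Y}
Y_t^{y,a,Z,N}:=y+\int_0^tZ\cdot dB+\int_0^t\Big(\frac{\gamma_A}2|Z|^2+c(a)-Z\cdot a\Big)ds-\frac1{\gamma_A}\log N_t .
\end{equation}
The continuation values of a contract $(W,a)$ are
\[
Y_t:=-\frac1{\gamma_A}\log\E^a\big[e^{-\gamma_A(W-C^a_S+C_t^a)}\big|\Gc_t\big],\qquad
\Pi_t:=-\frac1{\gamma_P}\log\E^a\big[e^{-\gamma_P(\xi-W)}\big|\Gc_t\big].
\]
In particular $Y_S=W$ and $\Pi_S=\xi-W$.

\begin{Lemma}\label{lem:rep}
For every contract $(W,a)$ there are unique $y\ge y_{PC}$, $Z\in\Hl$ and $N^A\in\Nc$ such that $Y=Y^{y,a,Z,N^A}$. If the principal's expected utility is finite, there are also unique $Z^P\in\Hl$ and $N^P\in\Nc$ such that
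\[
\Pi_t=\Pi_0+\int_0^tZ^P\cdot dB+\int_0^t\Big(\frac{\gamma_P}2|Z^P|^2-Z^P\cdot a\Big)ds-\frac1{\gamma_P}\log N^P_t .
\]
\end{Lemma}

\begin{proof}
By \eqref{PC}, $e^{-\gamma_A(Y-C^a)}$ is a strictly positive $\P^a$-martingale and $y:=Y_0\ge y_{PC}$. Apply the Kunita--Watanabe decomposition to the continuous part of its stochastic logarithm. That logarithm then takes the form $-\gamma_A\int Z\cdot dB^a+L$, with $[L,B]=0$. Let $N^A$ be the stochastic exponential of $L$. Taking logarithms gives \eqref{Y}. The bracket $[Y,B]$ determines $Z$, and hence $N^A$. The same argument applies to $e^{-\gamma_P\Pi}$.
\end{proof}

We call $Z$ the sensitivity of the contract.

\subsection{The joint surplus and the first-best contract}

Let $\Jc$ be one of the two closed sets
\[
\Jc^{FB}:=\R^d\times\R^d,\qquad\Jc^{SB}:=\{(a,z):\ z\cdot a-c(a)=c^*(z)\}.
\]
Define
\[
H(\zeta;a,z):=\zeta\cdot a-c(a)-\frac\Gamma2|z-\beta\zeta|^2,\qquad h(\zeta):=\sup_{(a,z)\in\Jc}H(\zeta;a,z),
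\]
and let $\Mc(\zeta)$ be the set of maximisers. Expanding the squares gives
\begin{equation}\label{square}
\frac{\gamma_A}2|z|^2+\frac{\gamma_P}2|\zeta-z|^2+c(a)-\zeta\cdot a=\frac\gamma2|\zeta|^2-H(\zeta;a,z).
\end{equation}
For $\Jc=\Jc^{FB}$ we have $h=c^*$ and $\Mc(\zeta)=\{(a,\beta\zeta):(a,\zeta)\in\Jc^{SB}\}$.

\begin{Lemma}\label{lem:h}
The sets $\Mc(\zeta)$ are nonempty and admit a Borel selection. Their elements satisfy $|a|^2+c(a)+|z|^2\le K(1+|\zeta|^2)$. Moreover $0\le h\le c^*$, and
\[
|h(\zeta)-h(\zeta')|\le K(1+|\zeta|+|\zeta'|)\,|\zeta-\zeta'| .
\]
\end{Lemma}

\begin{proof}
Clearly $h\le c^*$. Choose $a$ with $(a,\beta\zeta)\in\Jc^{SB}$. Then $\beta\zeta\cdot a\ge c(a)\ge0$, so $H(\zeta;a,\beta\zeta)\ge0$ and $h\ge0$.

Any pair with $H\ge0$ satisfies $c(a)\le\zeta\cdot a$ and $\frac\Gamma2|z-\beta\zeta|^2\le c^*(\zeta)$. With the growth of $c$, this gives the stated bound. Since $H$ is upper semicontinuous, $\Mc(\zeta)$ is nonempty and compact. The estimate on $h$ follows from $h(\zeta)-h(\zeta')\le H(\zeta;a,z)-H(\zeta';a,z)$ for $(a,z)\in\Mc(\zeta)$. Finally, $\Mc$ has a closed graph and is locally bounded, so its lexicographic minimum is Borel.
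\end{proof}

The \emph{surplus equation} associated with $\Jc$ is
\begin{equation}\label{BSDE}
\Sigma_t=\Sigma_0+\int_0^t\zeta\cdot dB+\int_0^t\Big(\frac\gamma2|\zeta|^2-h(\zeta)\Big)ds-\frac1\gamma\log N_t,\qquad\Sigma_S=\xi .
\end{equation}
A solution is a triple $(\Sigma,\zeta,N)$ with $\Sigma-X$ bounded, $\zeta\in\Hb$ and $N\in\Nb$. The factor $N$ carries the risk that is orthogonal to $B$, as in exponential utility indifference valuation \cite{MS}.

\begin{Lemma}\label{lem:exist}
Equation \eqref{BSDE} has a solution.
\end{Lemma}

The proof is in the Appendix. The next proposition is the central step.

\begin{Proposition}\label{prop}
The solution of \eqref{BSDE} is unique. Among contracts whose sensitivity satisfies $(a,Z)\in\Jc$ a.e., the principal's maximal expected utility is $U_P(\Sigma_0-y_{PC})$. The maximisers are exactly the pairs
\begin{equation}\label{opt}
\big(Y_S^{y_{PC},a,Z,N},\,a\big),\qquad\text{with $(a,Z)$ predictable and }(a,Z)\in\Mc(\zeta)\text{ a.e.}
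\end{equation}
\end{Proposition}

\begin{proof}
Fix a solution $(\Sigma,\zeta,N)$.

\emph{Step 1: the pairs \eqref{opt} attain the value.}
By Lemma \ref{lem:h}, such processes $(a,Z)$ exist, and they satisfy $a\in\Bc$ and $Z\in\Hb$. Put $Y:=Y^{y_{PC},a,Z,N}$ and $\Pi:=\Sigma-Y$. From \eqref{square} and $h(\zeta)=H(\zeta;a,Z)$ we get
\begin{align*}
\Ec(a)\,e^{-\gamma_A(Y-C^a)}&=e^{-\gamma_Ay_{PC}}\,\Ec(a-\gamma_AZ)\,N,\\
\Ec(a)\,e^{-\gamma_P\Pi}&=e^{-\gamma_P(\Sigma_0-y_{PC})}\,\Ec\big(a-\gamma_P(\zeta-Z)\big)\,N .
\end{align*}
Both are martingales by (F2). Hence $Y$ and $\Pi$ are the continuation values of $(Y_S,a)$. The constraint \eqref{PC} binds, the sensitivity is $Z$, and $\Pi_0=\Sigma_0-y_{PC}$.

\emph{Step 2: a one-sided bound.}
Take any contract with $(a,Z)\in\Jc$ a.e.\ that gives the principal finite utility. In the notation of Lemma \ref{lem:rep}, put $V:=Y+\Pi$ and $\zeta':=Z+Z^P$. Then $V_S=\xi$, and \eqref{square} gives
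\begin{equation}\label{V}
V_t=V_0+\int_0^t\zeta'\cdot dB+\int_0^t\Big(\frac\gamma2|\zeta'|^2-H(\zeta';a,Z)\Big)ds-\frac1\gamma\log\big((N_t^A)^\beta(N_t^P)^{1-\beta}\big).
\end{equation}
By the conditional Hölder inequality,
\[
e^{-\gamma V_t}=(e^{-\gamma_AY_t})^\beta(e^{-\gamma_P\Pi_t})^{1-\beta}\ge\E^a\big[e^{-\gamma(\xi-C_S^a+C_t^a)}\big|\Gc_t\big].
\]
Moreover
\[
\xi-C_S^a+C_t^a\le X_t+\ee\cdot(B^a_S-B^a_{t\wedge S})+c^*(\ee)T+\|F\|_\infty .
\]
Jensen's inequality therefore yields $V\le X+c^*(\ee)T+\|F\|_\infty$. So $V-\Sigma$ is bounded above. This bound takes the place of integrability conditions on $W$.

\emph{Step 3: comparison.}
Let $g(\zeta):=\frac\gamma2|\zeta|^2-h(\zeta)$ and $\Delta:=\zeta'-\zeta$. By Lemma \ref{lem:h} there is a constant $K_1$ with
\[
|g(\zeta')-g(\zeta)|\le K_1(1+|\zeta|)|\Delta|+K_1|\Delta|^2 .
\]
Put $p:=2K_1+2$ and $\theta:=K_1(1+|\zeta|)\Delta/|\Delta|$, with $\theta=0$ where $\Delta=0$. Then $\theta\in\Hb$, and
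\[
g(\zeta')-g(\zeta)+\Delta\cdot\theta+\frac p2|\Delta|^2\ge|\Delta|^2 .
\]
Let $\bar N:=\beta N^A+(1-\beta)N^P\in\Nc$, and define
\begin{align*}
G_t&:=\exp\Big(p\int_0^t\Delta\cdot dB^\theta-\frac{p^2}2\int_0^t|\Delta|^2ds\Big)\Big(\frac{\bar N_t}{N_t}\Big)^{-p/\gamma},\\
\Psi_t&:=\int_0^t\big(|\Delta|^2+h(\zeta')-H(\zeta';a,Z)\big)ds+\frac1\gamma\log\frac{\bar N_t}{(N^A_t)^\beta(N_t^P)^{1-\beta}} .
\end{align*}
We have $h(\zeta')\ge H(\zeta';a,Z)$ because $(a,Z)\in\Jc$. The logarithm is nonnegative by the inequality of arithmetic and geometric means. Thus $\Psi\ge0$. Subtracting \eqref{BSDE} from \eqref{V} gives
\begin{equation}\label{G}
G_t\le\exp\big(p\,(V_t-\Sigma_t+\Sigma_0-V_0-\Psi_t)\big).
\end{equation}
By Step 2, $G$ is bounded.

By (F2), $\Q:=\Ec(\theta)_SN_S\,\P^0$ is a probability measure. Let $\sigma_n:=S\wedge\inf\{t:\int_0^t|\Delta|^2ds\ge n\}$. Again by (F2), $\Ec(\theta+p\Delta)_{\sigma_n}N_{\sigma_n}$ is a probability density. Jensen's inequality for this density, followed by (F1), gives
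\[
\E^\Q[G_{\sigma_n}]=\E^0\Big[\Ec(\theta+p\Delta)_{\sigma_n}N_{\sigma_n}\Big(\frac{\bar N_{\sigma_n}}{N_{\sigma_n}}\Big)^{-p/\gamma}\Big]
\ge\Big(\E^0\big[\Ec(\theta+p\Delta)_{\sigma_n}\bar N_{\sigma_n}\big]\Big)^{-p/\gamma}\ge1 .
\]
Almost surely, $\sigma_n=S$ for large $n$. Bounded convergence, \eqref{G} and $V_S=\Sigma_S$ now yield
\begin{equation}\label{final}
1\le\E^\Q[G_S]\le e^{p(\Sigma_0-V_0)}\,\E^\Q\big[e^{-p\Psi_S}\big].
\end{equation}
Hence $V_0\le\Sigma_0$, and $\Pi_0=V_0-y\le\Sigma_0-y_{PC}$.

\emph{Step 4: equality and uniqueness.}
If $\Pi_0=\Sigma_0-y_{PC}$, then $y=y_{PC}$ and $V_0=\Sigma_0$. In that case \eqref{G} and \eqref{final} force $\Psi_S=0$ and $G_S=1$. The first equality gives $\zeta'=\zeta$ and $(a,Z)\in\Mc(\zeta)$ a.e., and $N_S^A=N_S^P$. The second then gives $N^A_S=N_S$. So the contract has the form \eqref{opt}.

Finally, let $(\tilde\Sigma,\tilde\zeta,\tilde N)$ be another solution. Steps 1--3 apply to it, so $\tilde\Sigma_0=\Sigma_0$. Step 1 builds from it a maximiser with $\zeta'=\tilde\zeta$ and $N^A=\tilde N$. By the equality case, $\tilde\zeta=\zeta$ and $\tilde N_S=N_S$. Since $N$ and $\tilde N$ are martingales, the two solutions coincide.
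\end{proof}

\begin{Theorem}\label{th:FB}
Let $(\Sigma,\zeta,N)$ solve \eqref{BSDE} with $h=c^*$. Then $V_P^{FB}=U_P(\Sigma_0-y_{PC})$. The optimal first-best contracts are those with $(a,\zeta)\in\Jc^{SB}$ a.e.\ and
\[
W=y_{PC}+\beta(\xi-\Sigma_0)+(1-\beta)C_S^a .
\]
\end{Theorem}

\begin{proof}
Apply Proposition \ref{prop} with $\Jc=\Jc^{FB}$, for which $Z=\beta\zeta$. Then eliminate $N_S$ between \eqref{Y} and \eqref{BSDE}.
\end{proof}

This wage is Borch's sharing rule \cite{Borch}, applied to the payoff net of the cost of effort.

\section{Optimal contracting under general shutdown risk}\label{sec:SB}

From now on $h$, $\Mc$ and $(\Sigma,\zeta,N)$ refer to $\Jc=\Jc^{SB}$.

\subsection{Main results}

We first relate incentive compatibility to the set $\Jc^{SB}$. The argument is the martingale method of \cite{San,CPT}.

\begin{Lemma}\label{lem:IC}
If a contract is incentive compatible, then $(a,Z)\in\Jc^{SB}$ a.e. The converse holds when $Z\in\Hb$ and $N^A\in\Nb$.
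\end{Lemma}

\begin{proof}
For $a'\in\Bc$, let $D^{a'}:=(Z\cdot a-c(a))-(Z\cdot a'-c(a'))$. By \eqref{Y},
\begin{equation}\label{dev}
\E^{a'}\big[e^{-\gamma_A(W-C_S^{a'})}\big]=e^{-\gamma_Ay}\,\E^0\Big[\Ec(a'-\gamma_AZ)_S\,N_S^A\,\exp\Big(\gamma_A\int_0^SD^{a'}dt\Big)\Big].
\end{equation}
Under the assumptions of the converse, $D^{a'}\ge0$. By (F2), the right side is then at least $e^{-\gamma_Ay}$, which is its value for $a'=a$.

Suppose now that $(a,Z)\notin\Jc^{SB}$ on a set of positive measure. Lemma \ref{lem:h}, applied to $\Jc^{FB}$, provides a Borel map $\hat a$ with $(\hat a(z),z)\in\Jc^{SB}$, such that $\hat a$ and $c\circ\hat a$ are locally bounded. Put $a':=\hat a(Z)$ where $|Z|\le n$ and $t\le S$, and $a':=a$ elsewhere. Then $a'\in\Bc$ and $D^{a'}\le0$. For large $n$, the inequality is strict on a set of positive measure. By (F1), the right side of \eqref{dev} is then smaller than $e^{-\gamma_Ay}$, so the agent strictly prefers $a'$.
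\end{proof}

\begin{Theorem}\label{th:main}
In the setting of Section \ref{sec:mod}, for every stopping time $\tau$,
\[
V_P=U_P(\Sigma_0-y_{PC}),
\]
and the supremum is attained. The optimal contracts are exactly the pairs $(W,a)$ with
\begin{equation}\label{W}
W=y_{PC}+\int_0^SZ\cdot dB+\int_0^S\Big(\frac{\gamma_A}2|Z|^2-c^*(Z)\Big)dt-\frac1{\gamma_A}\log N_S,
\end{equation}
where $(a,Z)$ is predictable and $(a,Z)\in\Mc(\zeta)$ a.e.
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:IC}, every incentive compatible contract belongs to the class considered in Proposition \ref{prop}. The maximisers in that class are the pairs above. They have $Z\in\Hb$ and $N^A=N\in\Nb$, so they are incentive compatible by the same lemma.
\end{proof}

We turn to linear contracts. Fix $(a^*,z^*)\in\Mc(\ee)$. This is a Holmström--Milgrom effort and slope for the project without shutdown. Put
\[
m:=h(\ee)-\frac\gamma2,\qquad\Theta:=mS+F,\qquad M_t:=\E^0\big[e^{-\gamma\Theta}\big|\Gc_t\big],\qquad\Lambda:=M_0,
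\]
and
\begin{equation}\label{Wlin}
W^{\rm lin}:=y_{PC}+\frac{\log\Lambda}{\gamma_A}+z^*\cdot B_S+\Big(\frac{\gamma_A}2|z^*|^2-c^*(z^*)+\beta m\Big)S+\beta F .
\end{equation}
The law of $(S,F)$ enters this wage only through the additive constant.

\begin{Theorem}\label{th:lin}
Consider the following statements.
\begin{itemize}
\item[(i)] $[M,B]=0$.
\item[(ii)] $\E^a[e^{-\gamma\Theta}]$ is the same for all $a\in\Bc$.
\item[(iii)] The contract $(W^{\rm lin},a^*)$ is optimal.
\item[(iv)] Some optimal contract has the constant effort $a^*$.
\end{itemize}
Statement (i) implies the other three. It also implies that $V_P=U_P(x_0-y_{PC})\,\Lambda^{\Gamma/\gamma_A}$, and that the optimal contract is unique if $\Mc(\ee)$ is a singleton.

If $c$ is convex, and is finite and $C^2$ near $a^*$, then the four statements are equivalent.
\end{Theorem}

\begin{proof}
Assume (i). The martingale $M$ is bounded and bounded away from zero, so $M/\Lambda\in\Nb$. Statement (ii) follows from (F2). The triple
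\[
\Sigma_t=X_t-m(t\wedge S)-\frac1\gamma\log M_t,\qquad\zeta=\ee,\qquad N=M/\Lambda
\]
solves \eqref{BSDE}. With $Z=z^*$, formula \eqref{W} becomes \eqref{Wlin}. Theorem \ref{th:main} then gives (iii), the value and the uniqueness claim. Clearly (iii) implies (iv).

Assume now that $c$ is convex and $C^2$ near $a^*$.

(ii)$\Rightarrow$(i). Write the bounded martingale $\tilde M_t:=\E^{a^*}[e^{-\gamma\Theta}|\Gc_t]$ as $\tilde M_0+\int\eta\cdot dB^{a^*}+L$, with $[L,B]=0$. For small $\varepsilon>0$, the effort $a:=a^*+\varepsilon\eta/(1+|\eta|)$ belongs to $\Bc$. Girsanov's theorem and localisation give
\[
\E^a\big[e^{-\gamma\Theta}\big]=\tilde M_0+\varepsilon\,\E^a\int_0^S\frac{|\eta|^2}{1+|\eta|}\,dt .
\]
So (ii) forces $\eta=0$. Then $\tilde M$ is also a $\P^0$-martingale, hence equals $M$, and (i) holds.

(iv)$\Rightarrow$(i). For $a$ near $a^*$, convexity shows that $(a,z)\in\Jc^{SB}$ if and only if $z=\nabla c(a)$. Let $u\in\R^d$ and suppose that $(a^*,z)\in\Mc(u)$. Then $z=z^*$, and the gradient of $a\mapsto H(u;a,\nabla c(a))$ vanishes at $a^*$. This reads
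\[
\big(I+\gamma_P\nabla^2c(a^*)\big)u=\big(I+\Gamma\nabla^2c(a^*)\big)z^* .
\]
The matrix on the left is invertible, and $\ee$ satisfies the same equation. Hence $u=\ee$. By Theorem \ref{th:main}, (iv) therefore implies $\zeta=\ee$ a.e. Equation \eqref{BSDE} then gives $N_S=e^{\gamma(\Sigma_0-x_0)}e^{-\gamma\Theta}$. Thus $M$ is a multiple of the martingale $N$, which proves (i).
\end{proof}

\subsection{Model analysis}

Let $d=1$, and let $c(a)=\kappa a^2/2$ on $[-A,A]$, with $c=+\infty$ elsewhere. Put
\begin{equation}\label{const}
k:=\frac1\kappa,\qquad z^*:=\frac{\gamma_P+k}{\Gamma+k}>\beta,\qquad\hat k:=k\Big(1-\frac{\gamma_A^2}{\Gamma(\Gamma+k)}\Big),
\end{equation}
and assume $kz^*<A\le\infty$. The set $\Jc^{SB}$ consists of the pairs in which $a$ is the projection of $kz$ on $[-A,A]$. For $|z|\le\kappa A$, completing the square gives
\begin{equation}\label{Hquad}
H(\zeta;kz,z)=\frac{\hat k}2\zeta^2-\frac{\Gamma+k}2(z-z^*\zeta)^2 .
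\end{equation}
For $|z|\ge\kappa A$ the effort is saturated, and $H(1;a,z)$ decreases with $|z|$ because $\kappa A>\beta$. Hence
\[
\Mc(1)=\{(kz^*,z^*)\},\qquad m=\frac{\hat k-\gamma}2=\frac{k^2+k\gamma_P-\gamma_A\gamma_P}{2(\Gamma+k)} .
\]

\begin{Corollary}\label{cor:exo}
With this cost and $F=0$, suppose that $\G$ is generated by $B$ and by a filtration $\mathbb K$ independent of $B$, and that $\tau$ is a $\mathbb K$-stopping time. Whatever the law of $\tau$, the unique optimal contract has effort $kz^*$ and wage
\begin{equation}\label{WMV}
y_{PC}+\frac1{\gamma_A}\log\E^0\big[e^{-\gamma mS}\big]+z^*(X_S-x_0)+\Big(\frac{\gamma_A-k}2(z^*)^2+\beta m\Big)S .
\end{equation}
\end{Corollary}

\begin{proof}
The martingale $M$ is independent of $B$, so statement (i) of Theorem \ref{th:lin} holds.
\end{proof}

In the setting of Remark \ref{rem:MV}, \eqref{WMV} is the wage of \cite[Theorem 4.1]{MV}, whose constants satisfy $c_1+c_2=-\gamma_Pm$ and $K_0^*=\gamma_A^{-1}\log\Lambda$. The wage does not use the news in $\mathbb K$. It therefore remains optimal if only the agent sees this news, after signing, and wages may depend only on $X$ and $S$.

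\begin{Remark}
Let $F=0$, $m\ne0$ and $0<t_1<t_2<T$. Independence of $\tau$ and $B$ is neither necessary nor sufficient for the linear contract to be optimal.

For the first claim, let $\tau=t_2$ on $\{B_{t_1}>0\}$. On the complement, let an independent coin revealed at $t_1$ choose between $\tau=t_1$ and $\tau=T$. Choose its bias so that $e^{-\gamma m\tau}$ has conditional mean $e^{-\gamma mt_2}$. Then $\tau$ depends on $B$, but $M$ is constant apart from a jump at $t_1$. So (i) holds.

For the second claim, let $\epsilon$ be a fair sign, independent of $B$ and revealed at $t_1$. Let $\tau=t_2$ if $\epsilon B_{t_2}<0$, and $\tau=T$ otherwise. Then $\tau$ is independent of $B$ under $\P^0$. On $(t_1,t_2)$, given $\epsilon$, $M_t$ is a smooth function of $B_t$ with nonzero derivative. So (i) fails.
\end{Remark}

When effort is unconstrained, moral hazard has the same effect on the value as an increase in the cost.

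\begin{Corollary}\label{cor:quad}
Let $d=1$ and $c(a)=\kappa a^2/2$ on $\R$. Let $\G$, $\tau$ and $F$ be as in Section \ref{sec:mod}.
\begin{itemize}
\item[(a)] The optimal contract is unique, with $Z=z^*\zeta$ and $a=kz^*\zeta$. The value $V_P$ equals the first-best value for the cost $a^2/(2\hat k)$.
\item[(b)] The optimal wage equals $W^{\rm lin}$ up to an additive constant if and only if the statements of Theorem \ref{th:lin} hold.
\item[(c)] If $\G$ is the filtration of $B$ and $m\ne0$, then $e^{2m\Sigma_t}=\E^0[e^{2m\xi}|\Gc_t]$.
\end{itemize}
\end{Corollary}

\begin{proof}
(a) By \eqref{Hquad}, $\Mc(\zeta)=\{(kz^*\zeta,z^*\zeta)\}$ and $h(\zeta)=\hat k\zeta^2/2$. This is the conjugate of $a^2/(2\hat k)$. Theorems \ref{th:FB} and \ref{th:main} therefore involve the same surplus equation.

(b) Only necessity needs proof. Eliminating $N_S$ between \eqref{BSDE} and \eqref{W} gives
\[
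W-W^{\rm lin}=\text{const}+(z^*-\beta)\int_0^S(\zeta-1)\,dB+\phi\int_0^S(\zeta^2-1)\,dt,
\qquad\phi:=\frac{\gamma_A-k}2(z^*)^2+\beta m .
\]
If this difference is constant, so is $R:=\int_0^S(\zeta-1)\,dB^\theta$, where $\theta:=-\phi(\zeta+1)/(z^*-\beta)\in\Hb$. By (F2) applied to $\theta\pm(\zeta-1)$,
\[
e^{\pm R}\,\E^\theta\Big[\exp\Big(-\frac12\int_0^S(\zeta-1)^2dt\Big)\Big]=1 .
\]
Multiplying the two identities gives $\zeta=1$ a.e., so (iv) holds.

(c) Here $N=1$, so $e^{2m\Sigma}=e^{2m\Sigma_0}\Ec(2m\zeta)$. This is a martingale by (F2).
\end{proof}

\section{Hidden information about the shutdown risk}\label{sec:AS}

\subsection{Setting for hidden information}

Let $d=1$, $F=0$ and $c(a)=\kappa a^2/2$ on $\R$, with the constants \eqref{const}. Before signing, the agent privately learns his type $i\in\{1,\dots,n\}$, where $n\ge2$. Type $i$ has prior probability $p_i>0$. Under $\P_i^0$, the lifetime $S$ is independent of the Brownian motion $B$ and has law $\mu_i$ on $(0,T]$. The filtration is generated by $B$ and $\ind_{S\le t}$. We assume that
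\begin{equation}\label{AS}
\mu_1,\dots,\mu_n\text{ are linearly independent, and }\mu_i\le K_0\,\mu_j\text{ for all }i,j,
\end{equation}
for some constant $K_0$. This holds for distinct positive constant intensities. The set $\Bc$ is then the same for all types.

Let $V_i^A(W):=\sup_{a\in\Bc}\E_i^a[U_A(W-C_S^a)]$. A menu is a family $(W_i,a_i)_{i\le n}$ such that each $(W_i,a_i)$ is an incentive compatible contract for type $i$, and $V_i^A(W_i)\ge V_i^A(W_j)$ for all $i,j$. In particular, every type is hired. Let $V^{\rm menu}$ be the supremum over menus of
\[
\sum_ip_i\,\E_i^{a_i}[U_P(X_S-W_i)] .
\]

A wage is \emph{separable} if it has the form $\int_0^Sz(t)\,dX_t+f(S)$, with $z$ and $f$ deterministic Borel functions and $z$ bounded. This includes all wages that are linear in $X_S$ and $S$. Let $V^{\rm sep}$ be the supremum over menus of separable wages. Finally, put
\[
\nu_i(dt):=e^{-\gamma mt}\mu_i(dt),\qquad\Lambda_i:=\nu_i(1)=\E_i^0\big[e^{-\gamma mS}\big],\qquad q:=\gamma_P/\gamma_A .
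\]

\subsection{The optimality of separable menus}

\begin{Theorem}\label{th:AS}
Assume \eqref{AS}. If $\Lambda_1=\dots=\Lambda_n$, the single linear wage \eqref{WMV} forms an optimal menu, and the principal does as well as if she observed the type. Otherwise
\[
V^{\rm sep}<V^{\rm menu}.
\]
For distinct positive constant intensities, the inequality is strict if and only if $\gamma_A\gamma_P\ne k\gamma_P+k^2$.
\end{Theorem}

Moral hazard prevents efficient sharing of the output risk, so the two parties value claims on output differently. The proof uses a bet on the shutdown date whose stake is such a claim. This bet helps the principal to first order, while its effect on the temptation to misreport is at most of second order.

We begin with an observation. Let $b\in\Hb$. The process $B$ is a $\P_j^0$-Brownian motion in the filtration initially enlarged with $S$. In that filtration $\Ec(b)$ is a positive local martingale of constant mean, hence a martingale. This has two consequences.
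\begin{itemize}
\item[(E1)] Under $\P_j^b$, $S$ has law $\mu_j$ and is independent of $B^b$.
\item[(E2)] Let $\varphi$ be bounded and $\Gc_{t_0}$-measurable. Let $g\in L^1(\mu_j)$ vanish on $(0,t_0]$, with $\mu_j(g)=0$. Then $\E_j^b[\varphi\,g(S)]=\E_j^0[\Ec(b)_{t_0}\varphi\,g(S)]=0$, because $\E^0_j[g(S)|\Gc_{t_0}]=0$.
\end{itemize}

For a bounded Borel function $z$ and a positive $\Gc_S$-measurable variable $v$, set
\[
W(z,v):=y_{PC}+\int_0^Sz\,dB+\frac{\gamma_A-k}2\int_0^Sz^2dt+\beta mS-\frac1{\gamma_A}\log v .
\]
The separable wages are those in which $v$ is a function of $S$. For $W=W(z,v)$, the product rule for $\Ec$ gives
\begin{align}
\E_j^a\big[e^{-\gamma_A(W-C_S^a-y_{PC})}\big]&=\E_j^{a-\gamma_Az}\Big[e^{-\gamma mS}\,v\,\exp\Big(\frac{\gamma_A\kappa}2\int_0^S(a-kz)^2dt\Big)\Big],\label{lossA}\\
\E_j^{kz}\big[e^{-\gamma_P(X_S-W-x_0+y_{PC})}\big]&=\E_j^{kz-\gamma_P(1-z)}\Big[e^{-\gamma mS}\,v^{-q}\exp\Big(\frac{\gamma_P(\Gamma+k)}2\int_0^S(z-z^*)^2dt\Big)\Big].\label{lossP}
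\end{align}
We call these quantities the losses of the agent and of the principal.

If $v=v(S)$, then by (E1) the minimal loss of type $j$ is $\nu_j(v)$. When it is finite, his unique best reply is $kz$. The constraints on a separable menu therefore do not involve the slopes, and by \eqref{lossP} the principal takes every slope equal to $z^*$. Hence $V^{\rm sep}=U_P(x_0-y_{PC})\,J_*$, where
\[
J_*:=\inf_{v\in\Kc}J(v),\qquad J(v):=\sum_ip_i\,\nu_i(v_i^{-q}).
\]
Here $\Kc$ is the convex set of $n$-tuples of positive Borel functions such that
\begin{equation}\label{K}
\nu_i(v_i)\le1,\qquad\nu_i(v_i)\le\nu_i(v_j)\quad(j\ne i).
\end{equation}
On $\Kc$ we have $\nu_j(v_i)\le K_0$ for all $i,j$.

The measures $\nu_i$ are linearly independent. So there are bounded Borel functions $\chi_i$ with $\nu_i(\chi_i)=0$ and $\nu_j(\chi_i)=1$ for $j\ne i$. These are side bets in the spirit of Crémer and McLean \cite{CM}. For a small $\eta>0$, the functions $\bar v_i:=\min_j\Lambda_j^{-1}+\eta\chi_i$ are bounded and bounded away from zero. They satisfy
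\begin{equation}\label{slater}
\bar v\in\Kc,\qquad\nu_j(\bar v_i)=\nu_j(\bar v_j)+\eta\quad(j\ne i).
\end{equation}
In particular $J_*<\infty$.

\begin{Lemma}\label{lem:min}
There is a minimising sequence $(v^l)$ in $\Kc$ that converges $\mu_1$-a.e.\ to an $n$-tuple $v$ of positive finite functions. If the $\Lambda_i$ are not all equal, some $v_i$ is not a.e.\ constant.
\end{Lemma}

\begin{proof}
Take any minimising sequence. Since $\Kc$ and $J$ are convex,
\[
\tfrac12J(v^l)+\tfrac12J(v^{l'})-J\big(\tfrac12(v^l+v^{l'})\big)\longrightarrow0\qquad(l,l'\to\infty).
\]
The integrals $\nu_i(v_i^l+(v_i^l)^{-q})$ are bounded. So, outside a set of arbitrarily small measure, $v_i^l$ lies in a compact subset of $(0,\infty)$ that does not depend on $l$. On such a set $x^{-q}$ is uniformly convex. Hence $(v_i^l)_l$ is Cauchy in measure, and we pass to a subsequence that converges a.e. Fatou's lemma gives $\nu_i(v_i)\le1$ and $J(v)\le J_*$. In particular $0<v_i<\infty$ a.e.

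Suppose that every $v_i$ is constant, so that $v_i\le1/\Lambda_i$. We claim that equality holds for all $i$. If not, we can choose constants $u_i<1/\Lambda_i$ with
\[
s:=\sum_ip_i\Lambda_iv_i^{-q-1}(u_i-v_i)>0 .
\]
For large $R$, the bounded functions $\tilde v_i:=u_i+R\chi_i$ satisfy all inequalities \eqref{K} strictly, although they need not be positive. For a small fixed $\theta>0$, put
\[
w_i^l:=(1-\theta)\max(v_i^l,v_i/2)+\theta\tilde v_i .
\]
These functions are bounded below by a positive constant. By bounded convergence, $\max(v_i^l,v_i/2)-v_i^l\to0$ in every $L^1(\nu_j)$. Therefore $w^l\in\Kc$ for large $l$. Again by bounded convergence,
\[
J_*\le\lim_lJ(w^l)=J\big((1-\theta)v+\theta\tilde v\big)=J(v)-qs\theta+O(\theta^2).
\]
For small $\theta$ this contradicts $J(v)\le J_*$, which proves the claim.

We now have $\nu_i(v_i^l)\le1=\nu_i(v_i)$. By the lemmas of Fatou and Scheffé, $v_i^l\to v_i$ in $L^1(\nu_i)$, and hence in every $L^1(\nu_j)$. Passing to the limit in \eqref{K} gives $v_i\le v_j$ for all $i,j$. So the $\Lambda_i$ are all equal.
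\end{proof}

For $z=z^*$ and $a=kz^*$, the drifts on the right of \eqref{lossA} and \eqref{lossP} are
\[
b_A:=(k-\gamma_A)z^*,\qquad b_P:=kz^*-\gamma_P(1-z^*).
\]
They differ, since $b_P-b_A=\Gamma(z^*-\beta)>0$.

\begin{Lemma}\label{lem:bet}
Fix a type $i$, a time $t_0\in(0,T)$, and a positive Borel function $w$ with $\nu_i(w+w^{-q})<\infty$. Let $\psi$ be Borel, with $|\psi|\le1$, $\psi=0$ on $(0,t_0]$ and $\nu_i(w\psi)=0$. For $0<\varepsilon\le1/2$, consider the wage
\[
W^\varepsilon:=W\Big(z^*,\ w(S)\big(1+\varepsilon\,\psi(S)\tanh(B_{t_0}-b_At_0)\big)\Big).
\]
There are constants $K_2,K_3,\rho>0$, independent of $w$, $\psi$ and $\varepsilon$, with the following properties.
\begin{itemize}
\item[(a)] The effort $kz^*$ is a best reply for type $i$, and his loss is $\nu_i(w)$.
\item[(b)] Under any effort, the loss of type $j$ is at least $(1-K_2\varepsilon^2)\,\nu_j(w)$.
\item[(c)] If type $i$ exerts the effort $kz^*$, the principal's loss is at most
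\[
(1+K_3\varepsilon^2)\,\nu_i(w^{-q})-\rho\,\varepsilon\,\nu_i(w^{-q}\psi).
\]
\end{itemize}
\end{Lemma}

\begin{proof}
The wage is $\Gc_S$-measurable because $\psi(S)=0$ on $\{S\le t_0\}$. Write $\varphi:=\tanh(B_{t_0}-b_At_0)$. For $a\in\Bc$, put $b:=a-\gamma_Az^*$ and $I:=\int_0^S(a-kz^*)^2dt$.

(a) By \eqref{lossA}, the loss of type $i$ is at least $\E_i^b[e^{-\gamma mS}w(S)(1+\varepsilon\psi(S)\varphi)]$, with equality for $a=kz^*$. By (E1) and (E2), this expectation equals $\nu_i(w)$.

(b) On $\{S>t_0\}$ we have $B_{t_0}-b_At_0=B^b_{t_0}+\int_0^{t_0}(a-kz^*)\,dt$. Hence $|\varphi-\tanh B^b_{t_0}|\le\sqrt{TI}$ on this event. It follows that
\begin{align*}
(1+\varepsilon\psi(S)\varphi)\,e^{\gamma_A\kappa I/2}&\ge1+\varepsilon\psi(S)\tanh B_{t_0}^b-\varepsilon\sqrt{TI}+\frac{\gamma_A\kappa}4I\\
&\ge1+\varepsilon\psi(S)\tanh B^b_{t_0}-\frac{T\varepsilon^2}{\gamma_A\kappa}.
\end{align*}
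Insert this in \eqref{lossA}. By (E1), $\tanh B^b_{t_0}$ is centred and independent of $S$ under $\P_j^b$. This proves (b) with $K_2=T/(\gamma_A\kappa)$.

(c) Choose $K_3$ such that $(1+x)^{-q}\le1-qx+K_3x^2$ for $|x|\le1/2$. On $\{S>t_0\}$ we have $\varphi=\tanh(B_{t_0}^{b_P}+(b_P-b_A)t_0)$. Then \eqref{lossP} and (E1) give (c), with
\[
\rho:=q\,\E_i^0\big[\tanh\big(B_{t_0}+(b_P-b_A)t_0\big)\big]>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:AS}]
If the $\Lambda_i$ are equal, the wage \eqref{WMV} is the same for all types. By Corollary \ref{cor:exo}, it is optimal for each type separately, so no menu does better.

Suppose that they are not all equal. Take $v^l\to v$ and a nonconstant $v_i$ from Lemma \ref{lem:min}. For small $\varepsilon>0$, put
\[
\theta:=K_0K_2\varepsilon^2/\eta,\qquad w:=(1-\theta)v^l+\theta\bar v\in\Kc .
\]
By convexity, $J(w)\le J(v^l)+\theta J(\bar v)$. By \eqref{slater} and $\nu_j(w_i)\le K_0$,
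\begin{equation}\label{slack}
\nu_j(w_j)\le\nu_j(w_i)-\theta\eta\le(1-K_2\varepsilon^2)\,\nu_j(w_i)\qquad(j\ne i).
\end{equation}

Since $v_i$ is not constant, Egorov's theorem provides a time $t_0\in(0,T)$, sets $E_1,E_2\subset(t_0,T]$ of positive $\nu_i$-measure, and numbers $0<\alpha_0<\alpha_1<\alpha_2$, such that
\[
\alpha_0\le w_i\le\alpha_1\text{ on }E_1,\qquad w_i\ge\alpha_2\text{ on }E_2,
\]
for all large $l$ and all small $\varepsilon$. Let $\omega:=\alpha_0\min(\nu_i(E_1),\nu_i(E_2))$ and
\[
\psi:=\omega\Big(\frac{\ind_{E_1}}{\nu_i(w_i\ind_{E_1})}-\frac{\ind_{E_2}}{\nu_i(w_i\ind_{E_2})}\Big).
\]
Then $|\psi|\le1$, $\nu_i(w_i\psi)=0$, and
\[
\nu_i(w_i^{-q}\psi)\ge\omega':=\omega\big(\alpha_1^{-q-1}-\alpha_2^{-q-1}\big)>0 .
\]

Offer type $i$ the wage of Lemma \ref{lem:bet} built from $w_i$ and $\psi$. Offer every other type $j$ the wage $W(z^*,w_j(S))$, and recommend the effort $kz^*$ to all types. By part (a) of the lemma, the constraints of type $i$ still hold. By part (b) and \eqref{slack}, no other type prefers the new wage. So this is a menu. By part (c), the principal's total loss is at most
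\[
(1+K_3\varepsilon^2)\big(J(v^l)+\theta J(\bar v)\big)-p_i\rho\,\omega'\varepsilon .
\]
As $l\to\infty$, this bound tends to $J_*-p_i\rho\,\omega'\varepsilon+O(\varepsilon^2)$, which is below $J_*$ for small $\varepsilon$. Hence $V^{\rm menu}>V^{\rm sep}$.

Finally, for a constant intensity $\lambda$, the number $\E[e^{-\gamma mS}]$ is strictly monotone in $\lambda$ if $m\ne0$, and equals $1$ if $m=0$. This gives the last assertion.
\end{proof}

\begin{Remark}
Disagreement that is common knowledge does not destroy separability. Suppose that the two parties assign known laws $\mu_A$ and $\mu_P$ to $S$, and that $D:=\frac{d\mu_A}{d\mu_P}(S)$ has a bounded logarithm. Writing $W=\tilde W+\gamma_A^{-1}\log D$ turns the problem into that of Section \ref{sec:mod} under $\mu_P$, with $F=-\gamma_A^{-1}\log D$. By Theorem \ref{th:lin}, the optimal wage is \eqref{WMV} plus $\Gamma^{-1}\log D$, up to an additive constant.
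\end{Remark}

\section{Appendix}

We prove Lemma \ref{lem:exist}, for either choice of $\Jc$. An exponential change of variable removes the orthogonal martingale from the driver. We then follow Kobylanski's monotone approximation \cite{Kob}.

We use one result from \cite[Section 5]{EPQ}. In a complete right-continuous filtration, let $\Phi$ be a progressively measurable driver, uniformly Lipschitz in $(r,z)$, with $\Phi(0,0)$ bounded. For a square-integrable terminal value, the equation
\begin{equation}\label{lip}
dr=\Phi(r,z)\,dt+z\cdot dB+d\ell
\end{equation}
has a unique square-integrable solution $(r,z,\ell)$, where $\ell$ is a martingale with $\ell_0=0$ and $[\ell,B]=0$. The usual linearisation proof of the comparison theorem applies, because $\ell$ remains a martingale after a bounded change of drift of $B$. Thus a larger $\Phi$ or a smaller terminal value gives a smaller $r$. All drivers below are set to zero after $S$.

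\begin{proof}[Proof of Lemma \ref{lem:exist}]
\emph{Step 1: approximation.}
The terminal value is $\varrho:=\exp(-\gamma F+\gamma^2S/2)$. Choose constants $0<\underline r\le\overline r$ with $\underline r\,e^{\gamma h(\ee)T}\le\varrho\le\overline r$. Let $\pi$ be the projection on $[\underline r,\overline r]$, and put
\[
f(r,z):=\gamma\pi(r)\,h\Big(\ee-\frac z{\gamma\pi(r)}\Big),\qquad
f_n(r,z):=\inf_{r',z'}\big\{f(r',z')+n|r-r'|+n|z-z'|\big\}.
\]
By Lemma \ref{lem:h}, $f$ is continuous and $0\le f\le K(1+|z|^2)$. The functions $f_n$ are nonnegative and Lipschitz, and they increase to $f$ locally uniformly. Set $\Phi_n:=\gamma\,\ee\cdot z+f_n$ and $\Phi:=\gamma\,\ee\cdot z+f$. Then $|\Phi_n|,|\Phi|\le K(1+|z|^2)$.

Let $(r^n,z^n,\ell^n)$ solve \eqref{lip} with driver $\Phi_n$ and terminal value $\varrho$. By comparison, $r^n$ decreases in $n$. Comparison with the processes $\overline r$ and $\underline r\,e^{\gamma h(\ee)(t\wedge S)}$ gives $\underline r\le r^n\le\overline r$. Let $r:=\lim_nr^n$.

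\emph{Step 2: uniform bounds.}
When Itô's formula is applied to a convex function, the second-order and jump terms coming from $\ell^n$ are nonnegative. For $p>0$ and a stopping time $\sigma\le S$, we therefore have
\[
e^{p\overline r}\ge\E^0\Big[\int_\sigma^Se^{pr^n}\Big(\frac{p^2}2|z^n|^2-pK(1+|z^n|^2)\Big)dt\,\Big|\,\Gc_\sigma\Big].
\]
With $p=2K+2$, this bounds $\E^0[\int_\sigma^S|z^n|^2dt\,|\,\Gc_\sigma]$ uniformly in $n$ and $\sigma$. Itô's formula for $(r^n)^2$ then bounds $\E^0[[\ell^n]_S-[\ell^n]_\sigma|\Gc_\sigma]$ uniformly. Along a subsequence, $z^n$ converges weakly in $L^2(dt\otimes d\P^0)$ to a predictable process $z$.

\emph{Step 3: strong convergence.}
For $n'>n$, put $D:=r^n-r^{n'}\ge0$. There is a constant $K_4>0$ such that
\[
|\Phi_n(r^n,z^n)-\Phi_{n'}(r^{n'},z^{n'})|\le K_4\big(1+|z|^2+|z^n-z|^2+|z^n-z^{n'}|^2\big).
\]
Define $\phi$ by $\phi(0)=0$ and $\phi'(x)=(e^{4K_4x}-1)/(2K_4)$, so that $\frac12\phi''=1+2K_4\phi'$. Since $D_S=0$ and $\phi(D_0)\ge0$, Itô's formula for $\phi(D)$ gives
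\[
\E^0\int_0^S\big(1+K_4\phi'(D)\big)|z^n-z^{n'}|^2dt\le K_4\,\E^0\int_0^S\phi'(D)\big(1+|z|^2+|z^n-z|^2\big)dt .
\]
Let $n'\to\infty$. The weights $\phi'(D)$ converge boundedly to $\phi'(r^n-r)$. We use weak lower semicontinuity on the left and dominated convergence on the right. After cancelling the common term, we obtain
\[
\E^0\int_0^S|z^n-z|^2dt\le K_4\,\E^0\int_0^S\phi'(r^n-r)(1+|z|^2)\,dt .
\]
The right side tends to zero as $n\to\infty$. Hence $z^n\to z$ in $L^2$, and $\Phi_n(r^n,z^n)\to\Phi(r,z)$ in $L^1$.

By \eqref{lip}, $\ell_S^n$ then converges in $L^1$. Being bounded in $L^2$, it also converges weakly in $L^2$. Its limit is therefore the terminal value of a square-integrable martingale $\ell$ with $[\ell,B]=0$. So a càdlàg version of $r$ solves \eqref{lip} with driver $\Phi$ and terminal value $\varrho$, and takes values in $[\underline r,\overline r]$. The estimates of Step 2 apply to $(r,z,\ell)$.

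\emph{Step 4: return to the surplus equation.}
Put
\[
\Sigma_t:=X_t+\frac\gamma2(t\wedge S)-\frac1\gamma\log r_t,\qquad\zeta:=\ee-\frac z{\gamma r_-},\qquad L:=\int\frac{d\ell}{r_-},
\]
and let $N$ be the stochastic exponential of $L$. Then $\Sigma-X$ is bounded, $\Sigma_S=\xi$ and $\zeta\in\Hb$. The jumps of $L$ equal $r/r_--1$, so Step 2 gives $N\in\Nb$. Finally, integration by parts shows that $R:=e^{-\gamma\Sigma}=e^{-\gamma x_0}\Ec(-\gamma\ee)\,r$ satisfies
\[
dR=R_-\big(-\gamma\,\zeta\cdot dB+\gamma\,h(\zeta)\,dt+dL\big)\qquad\text{on }[0,S].
\]
Thus $R=R_0\,\Ec(-\gamma\zeta)\,N\exp(\gamma\int h(\zeta)\,dt)$, which is \eqref{BSDE}.
\end{proof}

\end{document}
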